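\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\spn}{span}

\title{The Square-Root Barrier for Deterministic\\ Newton-Type Methods of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The paper determines, up to logarithmic factors, how many subproblems a deterministic Newton-type method needs to solve $N$ linear inequalities $Ax>0$ in $n$ unknowns with margin $\gamma\le N^{-7}$. The method sees $A$ only through exact minimizers of convex polynomial models of degree at most $p$, which it may choose freely. For large $N$ and $2\le p\le\sqrt N/(3\log N)$, every such method needs $\Omega(\min\{n,N,\sqrt N\log(1/\gamma)/(p\log N)\})$ subproblems. Thus in this oracle model the $\sqrt N$ bound of interior-point methods is essentially optimal, and no fixed degree improves its exponent. For $4\le p\le\sqrt N$ we design a proximal algorithm that needs only $O(\sqrt N(\log p)^2\log(1/\gamma)/p)$ subproblems. We also prove an $\Omega(\sqrt N)$ bound for deterministic methods whose subproblems combine a quadratic model with an arbitrary convex regularizer. It applies to proximal Newton methods for $l_1$ regularized logistic regression with $n\ge\sqrt N$ features and a polynomially small regularization parameter.

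\section{Introduction}

Our subject is the global complexity of composite convex problems
\begin{equation}\label{prob}
\min_{x\in\R^n}\;F(x):=f(Ax)+g(x),
\end{equation}
where $A$ is an $N\times n$ data matrix, the {\em loss} $f$ is a known separable convex function, and the {\em regularizer} $g$ is proper, convex, and lower semicontinuous (l.s.c.). Two losses guide the discussion. One is the logistic loss $f(y)=\frac1N\sum_i\log(1+e^{-y_i})$, with the labels absorbed into the rows of $A$. The other is the indicator function of $\{y\ge b\}$, which turns \eqref{prob} into a linear program when $g$ is linear.

A {\em proximal Newton-type method} \cite{LSS} replaces $f$ by a convex quadratic model $\ph_k$ and solves
\begin{equation}\label{sub}
\min_{x\in\R^n}\;\ph_k(Ax)+\frac{\alpha_k}{2}\|x-x^k\|^2+g(x).
\end{equation}
Mordukhovich, Yuan, Zeng, and Zhang \cite{MYZZ} gave a method of this kind that converges globally, and superlinearly under metric subregularity in place of strong convexity; see \cite{LW} for recent refinements. In their experiments on logistic regression, about a dozen subproblems suffice whether $N$ is $38$ or $20{,}242$. Local theory, however, does not say how long it takes to reach the fast regime. The standard guarantee with logarithmic dependence on the accuracy is $O(\sqrt N\log(1/\ve))$ subproblems. It is achieved by interior-point methods \cite{Ren,NN} and by their proximal versions \cite{TKC}.

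One may hope to reduce the factor $\sqrt N$ by choosing better quadratic models or, more radically, by raising the {\em degree} of the model. Convex polynomial models of higher degree underlie tensor methods \cite{Nes,ACZ}, and in related problems they do change the exponent. For instance, $l_\infty$ regression can be solved to constant accuracy with about $N^{1/3}$ least-squares problems (see \cite{AKPS}), and with about $N^{1/(p+1)}$ smoothed $l_p$ regression problems \cite{ABJS}. This raises two questions. Is $\sqrt N$ forced on all methods that work by minimizing quadratic models? What is gained by models of degree $p$?

The lower bounds known to us do not answer either question. Those in \cite{TY,DNT,ABGJ} concern particular families of interior-point methods. Oracle bounds for higher-order methods such as \cite{ASS} hide information in regions where the derivatives vanish, whereas a subproblem \eqref{sub} can involve all the rows of $A$ at once. The closest result is due to Kornowski and Shamir \cite{KS}. They show that a deterministic method may fail to solve $Ax>0$ with $T$ multiplications by $A$ and $A^T$ when $N$ is of order $T^2\log T$. Their oracle does not solve linear systems, let alone nonlinear subproblems.

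We answer both questions for deterministic methods. The benchmark is the problem
\begin{equation}\label{feas}
\mbox{find }\;x\in\R^n\;\mbox{ with }\;Ax>0
\end{equation}
under the following {\em standing assumption}.

\begin{assumption}\label{ass}
The rows of $A$ have Euclidean norm at most one, and there is a unit vector $x^*$ with $Ax^*\ge\gamma\one$. The numbers $N$, $n$, and $\gamma\in(0,1)$ are known.
\end{assumption}

Problem \eqref{feas} is a basic form of linear programming. It is also equivalent to bringing the logistic loss below $(\log2)/N$: any point with such a loss solves \eqref{feas}, and large multiples of a solution have arbitrarily small loss.

\begin{definition}\label{oracle}
A {\sc query} is a differentiable convex function $\ph(x,y,v)$ on $\R^n\times\R^N\times\R^{n'}$ that is bounded below, where the number $n'\ge0$ of auxiliary variables is arbitrary. A valid {\sc answer} is a minimizer $(x,v)$ of $\ph(x,Ax,v)$ together with the vector $Ax$. A {\sc deterministic method} chooses each query, and finally its output, as an arbitrary function of the earlier answers. It must succeed for all valid answers. The method has {\sc degree} $p$ if its queries are polynomials of degree at most $p$.
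\end{definition}

Queries need not be separable, well conditioned, or related to any Taylor expansion. Products with $A$ and $A^T$, weighted least-squares problems, and regularized Newton systems are all available with $p=2$. Our {\em main results} are the following.

\begin{itemize}
\item[\bf(1)] For large $N$, $n\ge4$, $\gamma\le N^{-7}$, and $2\le p\le\sqrt N/(3\log N)$, every deterministic method of degree $p$ needs
\[
\Omega\Big(\min\Big\{n,\;N,\;\frac{\sqrt N}{p}\cdot\frac{\log(1/\gamma)}{\log N}\Big\}\Big)
\]
queries to solve \eqref{feas} (Corollary~\ref{tight}). So {\em no fixed degree breaks the square-root barrier}. The proof uses only a symmetry property of Bregman distances and is not confined to polynomials (Theorem~\ref{lower}).

\item[\bf(2)] For $4\le p\le\sqrt N$, a new proximal algorithm minimizes a convex function subject to $N$ linear inequalities from a centered starting point. It halves its bound on the duality gap every $O(\sqrt N(\log p)^2/p)$ subproblems, each with a separable model of degree at most $p$ (Theorem~\ref{upper}). Applied to \eqref{feas}, it matches the lower bound up to logarithmic factors. Thus {\em degree $p$ saves a factor of about $p$}.

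\item[\bf(3)] For quadratic models of the loss, the deterministic bound $\Omega(\min\{n,\sqrt N\})$ persists when each subproblem may also contain an {\em arbitrary convex regularizer} (Theorem~\ref{prox}). This covers the method of \cite{MYZZ} with exact Hessians and exact subproblem solutions.
\end{itemize}

These results count subproblems, not arithmetic operations, and (2) is not a faster algorithm for linear programming in the arithmetic sense. The lower bounds are for deterministic methods only. Some such restriction is necessary, since the randomized method of Lee and Sidford \cite{LS} needs about $\sqrt n\log(1/\gamma)$ linear systems, which is below our bound when $n\approx\sqrt N$ and $\gamma=N^{-7}$. We do not settle the randomized complexity for $n\approx N$.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:low} proves the main lower bound, and Section~\ref{sec:prox} treats nonsmooth regularizers. Section~\ref{sec:app} draws consequences for logistic regression and for the use of low-accuracy solvers in linear programming.

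\section{Preliminaries from Convex Analysis and Linear Algebra}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones, $e_i$ for the coordinate vectors, and $\log$ for the natural logarithm. The $i$th entry of a vector $z$ is $z_i$ or $z(i)$, and vector inequalities are understood entrywise. The {\em Bregman distance} of a differentiable convex function $\ph$ is
\[
D(y;h):=\ph(y+h)-\ph(y)-\la\nabla\ph(y),h\ra .
\]

\begin{definition}
Let $\sigma\ge2$. A differentiable convex function on a Euclidean space is {\sc $\sigma$-balanced} if
\begin{equation}\label{bal}
D(y;\tau h)\le\frac{|\tau|}{2}\,D(y;h)\;\mbox{ for all }\;y,h\;\mbox{ and all }\;|\tau|\le1/\sigma .
\end{equation}
\end{definition}

Convex quadratics are $2$-balanced. For negative $\tau$, condition \eqref{bal} limits how closely a function can imitate a one-sided constraint.

\begin{proposition}\label{poly}
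Every convex polynomial of degree at most $p$ is $8p^2$-balanced.
\end{proposition}
\begin{proof}
The polynomial $\chi(t):=D(y;th)$ is convex with $\chi(0)=\chi'(0)=0$. Hence $0\le\chi'\le2\chi(1)$ on $[0,\frac12]$. By Markov's inequality, differentiating a polynomial of degree at most $p$ multiplies its maximum modulus on this interval by at most $4p^2$. Applying this repeatedly to $\chi'-\chi(1)$ gives $|\chi^{(j+2)}(0)|\le(4p^2)^{j+1}\chi(1)$ for $j\ge0$. The Taylor expansion of $\chi''$ now yields
\[
\chi''(\tau)\le4p^2e^{4p^2|\tau|}\chi(1)\le8p^2\chi(1)\;\mbox{ for }\;|\tau|\le1/(8p^2).
\]
For such $\tau$ we get $\chi(\tau)\le4p^2\tau^2\chi(1)\le\frac12|\tau|\chi(1)$.
\end{proof}

The next statement provides all the minimizers used in Section~\ref{sec:low}.

\begin{proposition}\label{attain}
A $\sigma$-balanced function that is bounded below attains its infimum on every nonempty polyhedron.
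\end{proposition}
\begin{proof}
By \cite[Theorem~27.3]{Roc}, a closed convex function attains its infimum on polyhedra if it is constant along each of its directions of recession. Let $h$ be such a direction, fix $y$, and put $\delta:=-\la\nabla\ph(y),h\ra\ge0$. Then $D(y;th)\le\delta t$ for $t>0$, and \eqref{bal} gives $\ph(y+th/\sigma)\le\ph(y)-\delta t/(2\sigma)$. Since $\ph$ is bounded below, $\delta=0$. As $y$ is arbitrary, $\ph$ is constant along $h$.
\end{proof}

The last tool says that most coordinate vectors can be made orthogonal to a given low-dimensional subspace by a correction that is small in every entry. It is a version of the coherence-reducing reweighting of Cohen et al.\ \cite{CLM}, and we include a proof.

\begin{proposition}\label{weights}
Let $Y\subset\R^I$ be a subspace of dimension at most $r$, and let $\alpha>0$. There are a diagonal matrix $W$ with entries in $[0,1]$, at most $r/\alpha$ of whose diagonal entries differ from $1$, and a symmetric matrix $\Pi$ with eigenvalues in $[0,1]$ and diagonal entries at most $\alpha$, such that $W(e_i-\Pi e_i)\perp Y$ for all $i\in I$.
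\end{proposition}
\begin{proof}
Let the $r$ columns of $B$ span $Y$. For $\ve>0$ put $\Pi_\ve:=WB(B^TW^2B+\ve\,{\rm Id})^{-1}B^TW$. This matrix has eigenvalues in $[0,1]$ and trace at most $r$. Among the diagonal $W$ with entries in $[0,1]$ for which all $(\Pi_\ve)_{ii}\le\alpha$, choose one of maximal trace; the set of such $W$ is compact and contains zero. Increasing $W_{ii}$ does not increase the other diagonal entries of $\Pi_\ve$. Hence $W_{ii}<1$ forces $(\Pi_\ve)_{ii}=\alpha$, which can happen for at most $r/\alpha$ indices. Moreover,
\[
\|B^TW({\rm Id}-\Pi_\ve)\|=\ve\|(B^TW^2B+\ve\,{\rm Id})^{-1}B^TW\|\le\sqrt\ve/2 .
\]
Any limit point of $(W,\Pi_\ve)$ as $\ve\downarrow0$ has the required properties.
\end{proof}

\section{A Proximal Algorithm of Degree $p$ and Its Global Complexity}\label{sec:alg}

Here we treat the following case of \eqref{prob}, with any proper l.s.c.\ convex $g$ and any matrix $A$:
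\begin{equation}\label{con}
\min\;g(x)\;\mbox{ subject to }\;Ax\ge b .
\end{equation}
The algorithm keeps primal-dual pairs in a wide neighborhood of the central path, as in \cite{Wri}. It updates the multipliers nonlinearly, in the spirit of the exponential multiplier method \cite{TB}. The gain comes from a familiar fact of approximation theory \cite{SV}: a polynomial of degree $p$ can resolve a relative distance of about $p^{-2}$ near an endpoint of an interval. This lets a slack or a multiplier grow by a factor of almost $p^2$ in one step.

Fix $4\le p\le\sqrt N$ and put
\[
m:=\lfloor p/2\rfloor,\qquad\beta:=100(\log m)^2\ge10,\qquad R:=m^2/\beta .
\]
Let $E$ be the polynomial of degree $m-1$ given by the normalized Fej\'er kernel,
\begin{equation}\label{fejer}
E(R\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}=1-\frac2{m^2}\sum_{j,l=1}^m\sin^2\big((j-l)\theta\big).
\end{equation}
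Define $h(a):=\int_0^aE(t)^2\,dt$ and $H(a):=\int_0^ah(t)\,dt$. Then $h$ is increasing, $ah(a)\ge0$, and $H$ is a convex polynomial of degree $2m\le p$.

\begin{lemma}\label{hlem}
The polynomial $h$ has the following properties:
\begin{itemize}
\item[\bf(i)] $(1+a)(1-h(a))\ge1$ for $a\in[-\frac12,R]$.
\item[\bf(ii)] $ah(a)\ge a^2$ for $a\le0$.
\item[\bf(iii)] $ah(a)\ge R/(3\beta)$ for $a\notin[-\frac12,R]$.
\item[\bf(iv)] $a-h(a)\le3\beta\,ah(a)$ for all $a\in\R$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the identity $\sum_{j,l}(j-l)^2=m^2(m^2-1)/6$. For $a=R\sin^2\theta$ with $\theta\in[0,\pi/2]$ we have $\beta a=m^2\sin^2\theta$, and we claim that
\begin{equation}\label{Epos}
\max\{0,\,1-\beta a/3\}\le E(a)\le(1+\beta a/10)^{-1}.
\end{equation}
The left estimate follows from \eqref{fejer} and $|\sin j\theta|\le|j|\sin\theta$. If $\theta\le\pi/(2m)$, then $|\sin j\theta|\ge2|j|\theta/\pi$ for $|j|\le m$, and so $E(a)\le1-m^2\theta^2/\pi^2\le1-\beta a/10$. Otherwise $\beta a\ge2$ and $E(a)\le1/(\beta a)$. Both cases give the right estimate.

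For $a=-R\sinh^2\theta$ with $\theta\ge0$, formula \eqref{fejer} becomes
\[
E(a)=1+\frac2{m^2}\sum_{j,l}\sinh^2\big((j-l)\theta\big)=\frac1{m^2}\sum_{j,l}\cosh\big(2(j-l)\theta\big),
\]
which increases with $|a|$. Since $|\sinh j\theta|\ge|j|\sinh\theta$, and since $\sinh t\le1.2\,t$ on $[0,1]$, we get
\begin{equation}\label{Eneg}
E(a)\ge1+\beta|a|/4\;\mbox{ for }\;a\le0,\qquad E(a)\le1+\beta|a|/2\;\mbox{ for }\;-1/\beta\le a\le0 .
\end{equation}

As $\beta\ge10$, these bounds give $E(a)^2\le(1+a)^{-2}$ on $[0,R]$ and $E(a)^2\ge(1+a)^{-2}$ on $[-\frac12,0]$. Integration yields $h(a)\le a/(1+a)$ on both intervals, which is (i). Assertion (ii) holds because $E\ge1$ on the negative axis.

By \eqref{Epos} we have $E\ge\frac23$ on $[0,1/\beta]$, and hence
\begin{equation}\label{hlow}
h(a)\ge\tfrac49\min\{a,1/\beta\}\;\mbox{ for }\;a\ge0 .
\end{equation}
This proves (iii) for $a>R$. For $a<-\frac12$ we have $ah(a)\ge\frac18E(-\frac14)^2$, so it suffices to show that $E(-\frac14)^2\ge R$. This is clear if $R\le1$. If $R>1$, the corresponding $\theta$ satisfies $\sinh\theta=1/(2\sqrt R)\le\frac12$. Thus $m\theta\ge0.4\,m/\sqrt R=4\log m$, and $E(-\frac14)\ge e^{2(m-1)\theta}/m^2\ge m^2\ge R$.

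It remains to check (iv). For $a\ge1/\beta$ it follows from \eqref{hlow}. For $a\le-1/\beta$ we have $a-h(a)\le|h(a)|\le\beta ah(a)$. For $|a|\le1/\beta$, integrating \eqref{Epos} and \eqref{Eneg} gives $a-h(a)\le\beta a^2$, while $a^2\le\frac94ah(a)$ by (ii) and \eqref{hlow}.
\end{proof}

Call a triple $(x,s,\mu)$ with $\mu>0$ {\em centered} if $y:=Ax-b>0$, $s>0$, and
\[
A^Ts\in\partial g(x),\qquad y_is_i\ge\mu\;\mbox{ for all }i,\qquad\la y,s\ra\le2N\mu .
\]

\begin{algo}[Proximal method of degree $p$]\label{alg}
Set $\eta:=m/(48\beta\sqrt N)$. Given a centered triple $(x,s,\mu)$, compute the next triple as follows.
\begin{itemize}
\item[1.] Put $y:=Ax-b$, $w_i:=y_is_i$, $\eta_i:=\eta(2-\mu/w_i)$, and $a_i(x'):=(A(x'-x))_i/y_i$.
\item[2.] Find a solution $x^+$ of the subproblem
\begin{equation}\label{psub}
\min_{x'\in\R^n}\;g(x')+\sum_{i=1}^N(1-\eta_i)w_i\big[H(a_i(x'))-a_i(x')\big].
\end{equation}
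\item[3.] Put $s_i^+:=(1-\eta_i)\big(1-h(a_i(x^+))\big)s_i$ and $\mu^+:=(1-\eta)\mu$.
\end{itemize}
\end{algo}

\begin{theorem}\label{upper}
Let $4\le p\le\sqrt N$, and let $(x^0,s^0,\mu_0)$ be centered. Suppose that the subproblems \eqref{psub} have solutions, as they do when $g$ has bounded level sets. Then all the triples generated by Algorithm~{\rm\ref{alg}} are centered, and the optimal value $g^*$ of \eqref{con} satisfies
\[
g(x^k)-g^*\le2N\mu_0(1-\eta)^k,\qquad\mbox{where }\;\eta^{-1}=O\big(\sqrt N(\log p)^2/p\big).
\]
\end{theorem}
\begin{proof}
Consider one step from a centered triple, and write $a_i:=a_i(x^+)$. Note that $\eta\le\eta_i\le2\eta\le\frac14$ and $48\beta\eta\le1$. The optimality condition for \eqref{psub} reads $A^Ts^+\in\partial g(x^+)$. Monotonicity of $\partial g$ gives $\la s^+-s,A(x^+-x)\ra\ge0$, that is,
\[
\sum_iw_i\big[(1-\eta_i)a_ih(a_i)+\eta_ia_i\big]\le0 .
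\]
By Lemma~\ref{hlem}(ii) we have $-\eta_ia_i\le\frac14a_ih(a_i)+4\eta^2$ for either sign of $a_i$. Therefore
\begin{equation}\label{energy}
\sum_iw_ia_ih(a_i)\le8\eta^2\sum_iw_i\le16\eta^2N\mu .
\end{equation}
Since $w_i\ge\mu$, each $a_ih(a_i)$ is at most $16\eta^2N=R/(144\beta)$. By Lemma~\ref{hlem}(iii), all $a_i$ lie in $[-\frac12,R]$. Hence the new slacks $y_i^+=(1+a_i)y_i$ are positive, and Lemma~\ref{hlem}(i) gives
\[
y_i^+s_i^+\ge(1-\eta_i)w_i=(1-2\eta)w_i+\eta\mu\ge\mu^+ .
\]
Lemma~\ref{hlem}(iv) gives $(1+a)(1-h(a))\le1+3\beta ah(a)$. Together with \eqref{energy} this yields
\[
\la y^+,s^+\ra\le(1-2\eta)2N\mu+\eta N\mu+48\beta\eta^2N\mu\le2N\mu^+ .
\]
So the new triple is centered. Finally, for a centered triple and any feasible $x'$ we have $g(x')\ge g(x)+\la s,A(x'-x)\ra\ge g(x)-\la s,y\ra\ge g(x)-2N\mu$.
\end{proof}

For the benchmark problem a centered starting point is available at no cost.

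\begin{corollary}\label{upfeas}
Let $4\le p\le\sqrt N$. Under Assumption~{\rm\ref{ass}}, a deterministic method of degree $p$ solves \eqref{feas} with $O\big(\sqrt N(\log p)^2\log(4/\gamma)/p\big)$ queries.
\end{corollary}
\begin{proof}
Apply Algorithm~\ref{alg} to the problem with $2N$ constraints
\[
\min_{x,v}\;Nv\;\mbox{ subject to }\;Ax+v\one\ge0,\quad\big(1-\la\one,Ax\ra/N\big)\one\ge0 .
\]
The point $(x,v)=(0,1)$ with $s=\one$ and $\mu=1$ is centered. The linear map $(y,v)\mapsto(y+v\one,\la\one,y\ra)$ is injective and $H$ grows superlinearly. Hence the objective of \eqref{psub}, written in terms of $y=Ax$ and $v$, is a convex polynomial that is bounded below. It is thus a query, and it has an answer by Propositions~\ref{poly} and~\ref{attain}. The point $(x^*,-\gamma)$ is feasible. Once $4N(1-\eta)^k<N\gamma$, Theorem~\ref{upper} gives $v^k<0$, and so $Ax^k>0$.
\end{proof}

\section{Lower Bounds for Models of Arbitrary Degree}\label{sec:low}

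We construct a resisting oracle in the sense of \cite{NY}. It maintains a positive vector $z$ that can still be placed in the range of $A$. At each query it reveals only a {\em decoy}, which differs from $z$ mainly in two entries and is very negative in one of them. To keep its answer valid, the oracle then raises the other entry of $z$. The key fact is that for a $\sigma$-balanced query this raise need only be $O(\sigma)$ times the size of the negative entry. Negative entries of size $k$ prevent any combination of $k$ decoys from being positive. The total raise is then $O(\sigma k^2)$, and the remaining entries of $z$ can compensate for it as long as $\sigma k^2\ll N$.

Throughout this section $\sigma\ge2$ and $M:=24\sigma$. Given slopes $\kappa_1,\kappa_2\in(0,1/M]$ and $\{a,b\}=\{1,2\}$, define a line and a segment in $\R^2$ by
\[
L_a:=\{\xi\mid\xi_b=\kappa_a\xi_a-1\},\qquad S_a:=\{\xi\in L_a\mid-2\le\xi_a\le M/2\}.
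\]
On $S_a$ we have $-2\le\xi_b\le-\frac12$. For two vectors $f_1,f_2$ we write $f_\xi:=\xi_1f_1+\xi_2f_2$.

\begin{lemma}\label{plane}
Let $\Omega\subset\R^2$ be convex with $-\frac1{6\sigma}\Omega\subset\Omega$. If $\Omega$ does not meet $S_1\cup S_2$, then it does not meet $L_1\cup L_2$.
\end{lemma}
\begin{proof}
We may assume that $\Omega\ne\emptyset$, so that $0\in\Omega$. Suppose that $\Omega$ contains a point $\xi$ with $\|\xi\|_\infty=12\sigma$. It then contains both $\pm\xi/(6\sigma)$. One of these has a coordinate $b$ equal to $-2$ and the other coordinate $a$ in $[-2,2]$. The segment joining it to the origin crosses $S_a$, which is impossible. By convexity, $\|\xi\|_\infty<12\sigma=M/2$ on $\Omega$.

Now suppose that $\Omega$ meets $L_1\cup L_2$. Moving from the origin toward a common point, we reach a first point $\xi\in\Omega$ on one of the lines, say $L_a$. It satisfies $\xi_a\ge\kappa_b\xi_b-1$, and so $\xi_a\ge-(1+\kappa_b)/(1-\kappa_1\kappa_2)\ge-2$. Thus $\xi\in S_a$, a contradiction.
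\end{proof}

The following lemma is the heart of the argument. A minimizer over a subspace containing a decoy remains a minimizer when the subspace is enlarged by a whole line of candidates for $z$.

\begin{lemma}\label{key}
Let $\ph$ be $\sigma$-balanced and bounded below on a Euclidean space, let $P$ be a subspace, and let $z$ be a vector. There is a subspace $T$ with $\dim T\le\log_2\sigma+6$ that has the following property. For all $f_1,f_2\in T^\perp$ and $\kappa_1,\kappa_2\in(0,1/M]$ there exist $a\in\{1,2\}$, $\xi\in S_a$, and $\hat y\in P+\R(z+f_\xi)$ such that
\begin{equation}\label{orth}
\nabla\ph(\hat y)\perp P\quad\mbox{and}\quad\nabla\ph(\hat y)\perp z+f_{\xi'}\;\mbox{ for all }\;\xi'\in L_a .
\end{equation}
\end{lemma}
\begin{proof}
For $t\in\R$ let $y_t$ minimize $\ph$ on $P+tz$, so that $\nabla\ph(y_t)\perp P$. Normalize $\ph(y_0)=0$ and put $\delta:=-\la\nabla\ph(y_0),z\ra$. If $\delta=0$, take $T:=\R\nabla\ph(y_0)$, $\hat y:=y_0$, and any $a$ and $\xi\in S_a$. Otherwise we may assume that $\delta>0$, replacing $\ph(y)$ by $\ph(-y)$ if necessary. The minimum of $\ph$ on $P+\R z$ is then attained at $y_{\bar s}$ for some $\bar s>0$. Define
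\[
J:=\lceil\log_2(6\sigma)\rceil,\qquad G:=\{2^{-j}\bar s\mid0\le j\le J\},\qquad T:=\spn\{\nabla\ph(y_t)\mid t\in G\cup\{0\}\}.
\]
Let $f_1,f_2\in T^\perp$. For $t\in G\cup\{0\}$ and $y\in P+sz+\spn\{f_1,f_2\}$ we have
\begin{equation}\label{slope}
\la\nabla\ph(y_t),y-y_t\ra=(s-t)\la\nabla\ph(y_t),z\ra .
\end{equation}
By convexity the last inner product is nonpositive, and it vanishes for $t=\bar s$. Taking $t=0$ shows that
\begin{equation}\label{minor}
\ph(y)\ge-\delta s .
\end{equation}

{\em Claim.} If $y\in P+sz+f$ with $f\in\spn\{f_1,f_2\}$ and $\ph(y)<0$, then $s>0$, and there is a point $y'\in P+s'z-\theta f$ with
\[
\ph(y')\le\ph(y),\qquad0<s'\le3s,\qquad\theta\ge1/(2\sigma).
\]
Positivity of $s$ and $s'$ follows from \eqref{minor}, so only the other properties need proof.

Suppose first that $s\ge2^{-J}\bar s$. Choose $t:=\bar s$ if $s\ge\bar s$, and $t\in G\cap[s,2s)$ otherwise. Put $h:=y-y_t$ and $y':=y_t-h/\sigma$. Then $\la\nabla\ph(y_t),h\ra\ge0$ by \eqref{slope}, and \eqref{bal} gives
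\[
\ph(y')\le\ph(y_t)+D(y_t;-h/\sigma)\le\ph(y_t)+D(y_t;h)\le\ph(y).
\]
Here $\theta=1/\sigma$ and $s'=t+(t-s)/\sigma\le3s$.

Suppose next that $s<2^{-J}\bar s$, so that $\tau:=6s/\bar s\le1/\sigma$. Put $h:=y-y_0$ and $\bar h:=y_{\bar s}-y_0$. We have $D(y_0;h)=\ph(y)+\delta s$ and $D(y_0;\bar h)\le\delta\bar s$. By \eqref{bal},
\[
D(y_0;-h/\sigma)\le\ph(y)+\delta s\quad\mbox{and}\quad D(y_0;\tau\bar h)\le3\delta s .
\]
The point $y':=y_0+\frac12(\tau\bar h-h/\sigma)$ has $\theta=1/(2\sigma)$ and $s'=3s-s/(2\sigma)\in[\frac52s,3s]$. Convexity of $D(y_0;\cdot)$ and \eqref{minor} give
\[
\ph(y')\le-\tfrac52\delta s+\tfrac12\big(\ph(y)+4\delta s\big)=\tfrac12\big(\ph(y)-\delta s\big)\le\ph(y).
\]
This proves the claim.

Now let $\hat y$ minimize $\ph$ over the union of the two polyhedral cones
\[
P+\{s(z+f_\xi)\mid s\ge0,\;\xi\in S_a\},\qquad a=1,2,
\]
and fix $a$ and $\xi$ corresponding to $\hat y$. Then $\ph(\hat y)\le\ph(y_0)=0$. Consider the set
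\[
\Omega:=\{\zeta\in\R^2\mid\ph(y)<\ph(\hat y)\mbox{ for some }s>0\mbox{ and }y\in P+s(z+f_\zeta)\}.
\]
It is convex, being the image of a convex set under the perspective map $(s,s\zeta)\mapsto\zeta$. By the choice of $\hat y$, it does not meet $S_1\cup S_2$. If $\zeta\in\Omega$, the claim gives $-(\theta s/s')\zeta\in\Omega$ with $\theta s/s'\ge1/(6\sigma)$, and so $-\zeta/(6\sigma)\in\Omega$ by convexity. By Lemma~\ref{plane}, $\Omega$ does not meet $L_a$.

Consider finally the subspace $P+\spn\{z+f_{\xi'}\mid\xi'\in L_a\}$. Its points have the form $y\in P+s(z-f_b)+\R(f_a+\kappa_af_b)$. If $s>0$, then $\ph(y)\ge\ph(\hat y)$ because $\Omega\cap L_a=\emptyset$. If $s\le0$, the same holds by \eqref{minor}. So $\hat y$ minimizes $\ph$ on this subspace, which is \eqref{orth}.
\end{proof}

Lemma~\ref{key} reduces the lower bound to a game in linear algebra between a {\em builder} and an {\em opponent}. The game has an integer parameter $r$. Its state is a vector $z$, called the {\em position}, and a subspace $Q$, initially $\{0\}$. A {\em round} consists of four steps.
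\begin{itemize}
\item[1.] The opponent names a subspace $T$ with $\dim T\le r$.
\item[2.] The builder names $f_1,f_2\perp Q+T$ and $\kappa_1,\kappa_2\in(0,1/M]$.
\item[3.] The opponent names $a\in\{1,2\}$, a point $\xi\in S_a$, and a vector $u$.
\item[4.] The {\em decoy} $d:=z+f_\xi$ is recorded. The position becomes $z+f_{\xi'}$, where $\xi'\in L_a$ has $\xi'_a=M$. The subspace $Q$ becomes $Q+\R u$.
\end{itemize}
After any round the builder may also {\em shift} the position by any vector orthogonal to $Q$. The rules are invariant under scaling all vectors by a positive number.

The next lemma turns a play into a matrix. The telescoping form of this matrix is taken from \cite{KS}.

\begin{lemma}\label{sim}
Let $n\ge2t+2$ and $r\ge\log_2\sigma+6$. Fix a deterministic method that makes $t$ queries, all $\sigma$-balanced, and fix a strategy of the builder in $\R^N$. Then there are a play of $t$ rounds following this strategy, with decoys $d_1,\ldots,d_t$ and final position $z$, and orthonormal vectors $w_1,\ldots,w_{t+1}\in\R^n$ with the following property. For the matrix
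\begin{equation}\label{matrix}
A:=\sum_{j=1}^{t+1}(d_j-d_{j-1})w_j^T,\qquad d_0:=0,\quad d_{t+1}:=z,
\end{equation}
some sequence of valid answers leads the method to an output $\bar x$ with $A\bar x\in\spn\{d_1,\ldots,d_t\}$.
\end{lemma}
\begin{proof}
Let $A_j$ be the sum of the first $j$ terms in \eqref{matrix}. We play one round per query and maintain the condition $z-d_j\perp Q$ after round $j$. It holds for $j=0$ and is preserved by shifts.

Let $\ph$ be query $j+1$, and let $x_1,\ldots,x_j$ come from the earlier answers. Choose a unit vector $w_{j+1}$ orthogonal to $w_1,\ldots,w_j$ and $x_1,\ldots,x_j$. Apply Lemma~\ref{key} in the space of triples $(x,y,v)$ to
\[
P:=\{(x,A_jx,v)\mid x\perp w_{j+1},\;v\in\R^{n'}\}\quad\mbox{and}\quad\tilde z:=(w_{j+1},z-d_j,0).
\]
The opponent names the projection of the resulting subspace onto the $y$-coordinates. The builder replies with $f_1,f_2,\kappa_1,\kappa_2$. Lemma~\ref{key}, applied to the vectors $(0,f_1,0)$ and $(0,f_2,0)$, gives $a$, $\xi$, and $\hat y$. The opponent names $a$, $\xi$, and $u_{j+1}:=\nabla_y\ph(\hat y)$.

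Since $d_{j+1}=z+f_\xi$ and $A_jw_{j+1}=0$, the subspace $P+\R(\tilde z+(0,f_\xi,0))$ consists of all the triples $(x,A_{j+1}x,v)$. Thus $\hat y=(x_{j+1},A_{j+1}x_{j+1},v_{j+1})$, and we give this triple as the answer. Condition \eqref{orth} yields
\begin{equation}\label{kkt}
\nabla_x\ph(\hat y)+A_{j+1}^Tu_{j+1}=0,\qquad\nabla_v\ph(\hat y)=0,\qquad u_{j+1}\perp f_{\xi'}-f_\xi .
\end{equation}
The new position differs from $d_{j+1}$ by $f_{\xi'}-f_\xi$, so the maintained condition persists.

After the output $\bar x$ is produced, choose $w_{t+1}$ orthogonal to $\bar x$ and to all $w_j,x_j$ with $j\le t$. For $i>j$ we have $w_i\perp x_j$. We also have $d_i-d_{i-1}\perp u_j$, by the maintained condition and Step~2. Hence $Ax_j=A_jx_j$ and $A^Tu_j=A_j^Tu_j$. By \eqref{kkt} and convexity, every answer is valid for $A$. Finally, $A\bar x=A_t\bar x$ lies in the span of the decoys.
\end{proof}

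It remains to find a good strategy for the builder. In the next two lemmas $k\ge1$ is an integer, $K:=3k+6$, and we assume that
\begin{equation}\label{budget}
(k+r)KM\le N/2000 .
\end{equation}

\begin{lemma}\label{phase}
Let the game be played in $\R^{\mathcal I}$ with $N/2\le|\mathcal I|\le N$, starting from $z=\one$, and let $0<\ve\le\frac12$. The builder can play $k$ rounds, using up two new indices $a_j,b_j$ in round $j$, so that the following hold:
\begin{itemize}
\item[\bf(i)] $-N\le d_j(b_j)\le-(\frac32k+1)$ and $|d_j(a_j)|\le N$.
\item[\bf(ii)] At every index not used in rounds $1,\ldots,j$, the entries of $d_j$ and of the position after round $j$ lie in $[\frac12,\frac32]$.
\item[\bf(iii)] After round $j$ we have $z(b_j)=\ve$ and $z(a_j)\in[\frac12,N]$. All later positions and decoys have the same entries at these two indices.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta$ equal $z-\one$ at the unused indices and zero at the used ones. Put $B:=2KM$ and $\alpha:=16(k+r)/N$. By \eqref{budget} we have $B\alpha\le\frac18$ and $7kB\le N/128$. We show by induction that $\|\Delta\|^2\le7jB$ after $j$ rounds.

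Consider a round. Let $I$ be the set of unused indices with $|\Delta_i|\le\frac14$. At most $16\|\Delta\|^2\le N/8$ unused indices lie outside $I$, and so $|I|\ge N/4$. Apply Proposition~\ref{weights} to the restriction of $Q+T$ to the coordinates in $I$, and regard vectors in $\R^I$ as extended by zero. At most $N/16$ indices have $W_{ii}\ne1$. The vectors $c_i:=W\Pi e_i$ satisfy
\[
\|c_i\|_\infty\le\alpha,\qquad\|c_i\|^2\le\alpha,\qquad\sum_{i\in I}\la c_i,\Delta\ra^2\le\|\Delta\|^2\le N/128 .
\]
Hence there are two indices $i_1,i_2\in I$ with $W_{ii}=1$ and $|\la c_i,\Delta\ra|\le1$. For both of them $e_i-c_i\perp Q+T$.

The entries of these two vectors at $i_1,i_2$ form a $2\times2$ matrix that differs from the identity by at most $\alpha\le\frac14$ in each entry. Its inverse has absolute column sums at most $2$. Taking the corresponding combinations, we obtain vectors $e_{i_l}-c'_l\perp Q+T$ for $l=1,2$, where $c'_l$ is supported in $I\setminus\{i_1,i_2\}$ and
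\begin{equation}\label{corr}
\|c'_l\|_\infty\le2\alpha,\qquad\|c'_l\|\le2\sqrt\alpha,\qquad|\la c'_l,\Delta\ra|\le2(1+\alpha/2)\le3 .
\end{equation}
The builder names
\[
f_l:=K(e_{i_l}-c'_l),\qquad\kappa_a:=\frac1M\Big(1-\frac{z(i_b)-\ve}{K}\Big)\;\mbox{ for }\;\{a,b\}=\{1,2\}.
\]
The slopes lie in $(0,1/M]$ because $z(i_b)\in[\frac34,\frac54]$.

Once the opponent has chosen $a$, set $a_j:=i_a$ and $b_j:=i_b$. The decoy has entries $z(i_a)+K\xi_a$ and $z(i_b)+K\xi_b\le\frac54-K/2$ at these indices, which gives (i). The new position has entries $z(i_a)+KM$ and $\ve$ there. This gives (iii), since all later vectors $f_l$ vanish at used indices.

At the other indices, the decoy and the new position differ from $z$ by combinations of $c'_1,c'_2$ whose coefficients have absolute sum at most $B$. By \eqref{corr}, entries in $I$ change by at most $2B\alpha\le\frac14$, while entries outside $I$ do not change. This gives (ii). Again by \eqref{corr}, $\|\Delta\|^2$ grows by at most $6B+4B^2\alpha\le7B$, which completes the induction.
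\end{proof}

To obtain the factor $\log(1/\gamma)$ we repeat this phase at ever smaller scales. Between two phases the builder gives up $O(k)$ indices in order to free the others from the accumulated constraints.

\begin{lemma}\label{phases}
Let $\nu\ge1$ be an integer with $t:=\nu k\le N/10$. Starting from $\one\in\R^N$, the builder can play $t$ rounds so that all entries of the decoys and of the final position $z$ are at most $2N$ in absolute value, $z\ge N^{-4\nu}\one$, and the span of the decoys contains no vector with all entries positive.
\end{lemma}
\begin{proof}
Put $\omega:=N^{-3}$ and $\omega_j:=\omega^{\lceil j/k\rceil-1}$. We first prove the following statement by induction on $\nu\ge0$.

{\em Suppose that $N/2+\nu(4k+1)\le|\mathcal I|\le N$ and $0<\ve\le\omega^\nu$. Starting from $\one\in\R^{\mathcal I}$, the builder can play $\nu k$ rounds and mark distinct indices $b_1,\ldots,b_{\nu k+1}$ so that the decoys and the final position $z$ have entries bounded by $2N$, $z\ge\ve\one$, and}
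\begin{equation}\label{pattern}
d_j(b_j)\le-(\tfrac32k+1)\omega_j,\qquad0<d_j(b_l)\le\tfrac32\omega_j\;\mbox{ for }l>j,\qquad d_j(b_l)=\ve\;\mbox{ for }l<j .
\end{equation}

The case $\nu=0$ is trivial. For $\nu\ge1$, play the $k$ rounds of Lemma~\ref{phase}, and let $U$ be the set of unused indices. For $i\in U$ let $q_i\in\R^k$ list the $i$th entries of the vectors $u$ named by the opponent. Among the $q_i$, choose a basis $\{q_l\}_{l\in U_0}$ of their span that has maximal volume. By Cramer's rule,
\[
q_i=\sum_{l\in U_0}\theta_{il}q_l\;\mbox{ with }\;|\theta_{il}|\le1\quad\mbox{for all }\;i\in U_1:=U\setminus U_0 .
\]
For $\zeta$ supported in $U_1$ define
\[
\Lambda\zeta:=\zeta-\sum_{l\in U_0}\Big(\sum_{i\in U_1}\theta_{il}\zeta_i\Big)e_l .
\]
Then $\Lambda\zeta\perp Q$ and $\|\Lambda\zeta\|_\infty\le N\|\zeta\|_\infty$.

By Carath\'eodory's theorem for cones, there are numbers $\hat z_i\ge0$ for $i\in U_1$, at most $k+1$ of them nonzero, with $\sum_{U_1}\hat z_i(q_i,1)=\sum_{U_1}z_i(q_i,1)$. In particular, $\hat z_i\le\frac32N$. The builder replaces $z_i$ by $\hat z_i$ on $U_1$ and then adds $\omega\Lambda\one_{U_1}$. Both operations are shifts. Call the resulting position $z^\circ$. It equals $\omega$ on the set $\mathcal I':=\{i\in U_1\mid\hat z_i=0\}$, and $|\mathcal I'|\ge|\mathcal I|-(4k+1)$.

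The builder now starts a fresh game in $\R^{\mathcal I'}$ and follows the strategy for $\nu-1$ and $\ve/\omega$. Restrict $\Lambda$ to $\R^{\mathcal I'}$. The opponent's moves $T$ and $u$ are passed to the fresh game as $\Lambda^TT$ and $\Lambda^Tu$. The builder's vectors and shifts are passed back through $\omega\Lambda$. These moves are legal because the range of $\Lambda$ is orthogonal to the first $k$ vectors $u$. A position or decoy $\zeta$ of the fresh game corresponds to $z^\circ+\omega\Lambda(\zeta-\one)$, whose entries are as follows:
\begin{itemize}
\item on $\mathcal I'$ they are those of $\omega\zeta$;
\item on $U_1\setminus\mathcal I'$ they lie in $[\omega,2N]$;
\item on $U_0$ they lie within $N\omega(2N+2)\le\frac14$ of the interval $[\frac12,\frac32]$;
\item outside $U$ they are as in Lemma~\ref{phase}(iii).
\end{itemize}
Together with Lemma~\ref{phase}, this completes the induction.

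Apply the statement with $|\mathcal I|=N$ and $\ve:=N^{-4\nu}$. Put $\rho:=k/(k+1)$, so that $\sum_{l\ge1}\rho^l=k$. For $j\le t$ we have $t\ve/\omega_j\le N^{-\nu}\le e^{-\nu}\le\rho^j$. Hence \eqref{pattern} gives
\begin{equation}\label{cols}
\sum_{l=1}^t\rho^ld_j(b_l)\le t\ve-(\tfrac32k+1)\rho^j\omega_j+\tfrac32k\rho^j\omega_j\le0 .
\end{equation}
Suppose that $y=\sum_j\lambda_jd_j$ has all entries positive. Since $d_j(b_{t+1})>0$ for every $j$, the set $J:=\{j\mid\lambda_j>0\}$ is nonempty. Using $d_j(b_l)>0$ for $j\ne l$ twice, and then \eqref{cols}, we get
\[
0<\sum_{l\in J}\rho^ly(b_l)\le\sum_{j\in J}\lambda_j\sum_{l\in J}\rho^ld_j(b_l)\le\sum_{j\in J}\lambda_j\sum_{l=1}^t\rho^ld_j(b_l)\le0 .
\]
This contradiction proves the lemma.
\end{proof}

We can now assemble the main theorem.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$, $n\ge4$, $2\le\sigma\le N/(\log N)^2$, and $0<\gamma\le N^{-7}$. Every deterministic method with $\sigma$-balanced queries that solves \eqref{feas} for all $A$ satisfying Assumption~{\rm\ref{ass}} makes, in the worst case, at least
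\[
c\,\min\Big\{n,\;N,\;\sqrt{\frac N\sigma}\cdot\frac{\log(1/\gamma)}{\log N}\Big\}\quad\mbox{queries.}
\]
\end{theorem}
\begin{proof}
Put $r:=\lceil\log_2\sigma\rceil+6$. For large $N$ we have $r\le2\log N\le2\sqrt{N/\sigma}$. With a small absolute constant $c_0\in(0,1)$, define
\[
k:=\Big\lfloor\min\Big\{c_0\sqrt{\frac N\sigma},\,\frac{n-2}2\Big\}\Big\rfloor,\qquad
\nu:=\Big\lfloor\min\Big\{\frac{\log(1/\gamma)}{7\log N},\,\frac N{10k},\,\frac{n-2}{2k}\Big\}\Big\rfloor .
\]
Both numbers are at least one for large $N$. Since $K\le9k$, we have $(k+r)KM\le648c_0N$, and so \eqref{budget} holds if $c_0$ is small. The number $t:=\nu k$ satisfies $2t+2\le n$, and it is at least a constant multiple of the minimum in the theorem.

Suppose that the method always stops after at most $t$ queries. We may assume that it makes exactly $t$. Apply Lemma~\ref{sim} to the strategy of Lemma~\ref{phases}, scaled by $N^{-2}$. The rows of the resulting matrix \eqref{matrix} have norm at most $4N^{-1}\sqrt{t+1}\le1$. The unit vector $x^*:=(t+1)^{-1/2}\sum_jw_j$ satisfies
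\[
Ax^*=(t+1)^{-1/2}z\ge N^{-4\nu-3}\one\ge N^{-7\nu}\one\ge\gamma\one .
\]
So Assumption~\ref{ass} holds. But $A\bar x$ lies in the span of the decoys, and hence the output $\bar x$ does not solve \eqref{feas}.
\end{proof}

\begin{corollary}\label{tight}
Let $N\ge N_0$, $n\ge4$, $0<\gamma\le N^{-7}$, and $2\le p\le\sqrt N/(3\log N)$. Let $\mathcal C_p$ be the least worst-case number of queries with which a deterministic method of degree $p$ solves \eqref{feas} under Assumption~{\rm\ref{ass}}. Then, with absolute constants $c,C>0$,
\[
\mathcal C_p\ge c\,\min\Big\{n,N,\frac{\sqrt N\log(1/\gamma)}{p\log N}\Big\}.
\]
If $p\ge4$, then also
\[
\mathcal C_p\le C\min\Big\{n,N,\frac{\sqrt N(\log p)^2\log(1/\gamma)}{p}\Big\}.
\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{lower} and Proposition~\ref{poly}. The third upper bound is Corollary~\ref{upfeas}. For the other two, note that the query $\|x-e_j\|^2$ returns the $j$th column of $A$. The query $\|x\|^2+(y_i-1)^2$ returns a point $x$ for which $x/(1-(Ax)_i)$ is the $i$th row.
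\end{proof}

For $p=2$, the bound $O(\sqrt N\log(1/\gamma))$ is that of the classical short-step methods \cite{Ren,Wri}.

\section{Lower Bounds with Nonsmooth Regularizers}\label{sec:prox}

Subproblem \eqref{sub} is not a query in the sense of Definition~\ref{oracle} when $g$ is nonsmooth. We now show that keeping a regularizer inside the subproblem does not remove the factor $\sqrt N$ when the model of the loss is quadratic. This holds even if the method picks a new regularizer at every step.

A {\em proximal query} is a triple $(\psi,\Gamma,q)$, where $\psi$ is a proper l.s.c.\ convex function on $\R^n$, $\Gamma$ is a symmetric positive semidefinite $N\times N$ matrix, and $q\in\R^N$. We require that the problem
\begin{equation}\label{pq}
\min_{x\in\R^n}\;\psi(x)+\tfrac12\la\Gamma Ax,Ax\ra-\la q,Ax\ra
\end{equation}
be solvable for every $A$, as it is when $\psi$ is strongly convex. A valid answer is a solution $x$ together with $Ax$. The function $\psi$ may contain an $l_1$ penalty, a quasi-Newton term, a cubic regularization, or a trust region. Taking $\psi=\frac12\|\cdot-x'\|^2$ and $\Gamma=0$ gives access to products with $A$ and $A^T$.

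\begin{theorem}\label{prox}
There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $n\ge4$. For every deterministic method that makes at most $c\min\{n,\sqrt N\}$ proximal queries, there is a matrix $A$ satisfying Assumption~{\rm\ref{ass}} with $\gamma=N^{-7}$ for which some sequence of valid answers leads to an output that does not solve \eqref{feas}.
\end{theorem}
\begin{proof}
Consider the game with $\sigma=2$, $t=k:=\lfloor\min\{c_0\sqrt N,(n-2)/2\}\rfloor$, and $r:=k+1$. Condition \eqref{budget} holds for small $c_0$. It suffices to prove the conclusion of Lemma~\ref{sim} for proximal queries, since the proof of Theorem~\ref{lower} then applies with $\nu=1$.

Keep the notation from the proof of that lemma. At query $j+1\le k$ the opponent names
\[
T:=\Gamma\big({\rm range}\,A_j+\R(z-d_j)\big)+\R q ,
\]
which has dimension at most $j+2\le r$. Given the builder's reply, let $\xi\in S_a$ minimize the form $\la\Gamma f_\xi,f_\xi\ra$ over $S_1\cup S_2$. The strict sublevel sets of this form are convex and symmetric. By Lemma~\ref{plane}, $\xi$ minimizes the form on all of $L_a$. Thus
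\[
\la\Gamma f_\xi,f_{\xi'}-f_\xi\ra=0\;\mbox{ for all }\;\xi'\in L_a .
\]
Answer with any solution $x_{j+1}$ of \eqref{pq} for the matrix $A_{j+1}$, and let the opponent name $a$, $\xi$, and $u_{j+1}:=\Gamma A_{j+1}x_{j+1}-q$. Then $u_{j+1}\in T+\R\,\Gamma f_\xi$, and so $u_{j+1}\perp f_{\xi'}-f_\xi$. The rest of the proof of Lemma~\ref{sim} is unchanged, with the optimality condition $-A_{j+1}^Tu_{j+1}\in\partial\psi(x_{j+1})$ in place of the first two relations in \eqref{kkt}.
\end{proof}

\section{Applications to Regularized Logistic Regression and Low-Accuracy Solvers}\label{sec:app}

We return first to the model problem of \cite{MYZZ},
\begin{equation}\label{logit}
\min_{x\in\R^n}\;F(x):=\frac1N\sum_{i=1}^N\log\big(1+e^{-(Ax)_i}\big)+\lambda\|x\|_1 ,
\end{equation}
whose optimal value we denote by $F^*$.

\begin{corollary}\label{logcor}
There is an absolute constant $c>0$ with the following property. Let $N$ be sufficiently large, $n\ge\sqrt N$, and $0<\lambda\le N^{-9}n^{-1/2}$. For every deterministic method that makes at most $c\sqrt N$ proximal queries, there are a matrix $A$ with rows of norm at most one and a sequence of valid answers such that the output $\bar x$ satisfies
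\[
F(\bar x)\ge\frac{\log2}N,\qquad\mbox{whereas}\qquad F^*\le\frac1{4N}.
\]
The same holds for every deterministic method of degree $p\in[2,\sqrt N/(3\log N)]$ that makes at most $c\sqrt N/p$ queries.
\end{corollary}
\begin{proof}
Take $A$ from Theorem~\ref{prox} or from Corollary~\ref{tight}, with $\gamma=N^{-7}$. Some entry of $A\bar x$ is nonpositive, which gives the first inequality. At the point $x:=N^7\log(8N)\,x^*$ the loss is at most $1/(8N)$, and $\lambda\|x\|_1\le N^{-2}\log(8N)\le1/(8N)$.
\end{proof}

Consider the algorithm of \cite{MYZZ} applied to \eqref{logit}, with exact Hessians and exact subproblem solutions. One outer iteration takes at most three proximal queries: one for \eqref{sub} and two for gradients. Its line search needs only the vectors $Ax$ already returned. So this algorithm needs $\Omega(\sqrt N)$ outer iterations in the worst case just to approximate $F^*$ within a factor of two, despite its superlinear local convergence. Corollary~\ref{logcor} shows that no other deterministic choice of the weights, of $\alpha_k$, or of the line search can avoid this.

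The second application concerns iterative refinement. A linear system can be solved to high accuracy by a logarithmic number of calls to a solver of constant relative accuracy. We show that linear inequalities admit no such deterministic black-box reduction. A {\em $\delta$-approximate solver} receives an affine map $\ell\colon\R^n\times\R^N\times\R^{n'}\to\R^m$. It either returns $(x,Ax,v)$ with $\|\ell(x,Ax,v)\|_\infty\le1+\delta$, or correctly reports that the system $\|\ell(x,Ax,v)\|_\infty\le1$ has no solution. The caller may thus rescale, shift, and combine the inequalities at will.

\begin{corollary}
Fix $\delta\in(0,1]$ and $C\ge1$. Let $N$ be sufficiently large, $n\ge\sqrt N$, and $\gamma=N^{-7}$. Consider a deterministic method that accesses $A$ only through a $\delta$-approximate solver with $m\le N^C$. If it solves \eqref{feas} under Assumption~{\rm\ref{ass}} for all valid replies, then it makes $\Omega(\sqrt N/\log N)$ calls in the worst case.
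\end{corollary}
\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d$. Define an even convex polynomial $\chi\ge0$ by $\chi''=T_d^2$ and $\chi(0)=\chi'(0)=0$. Then $\chi\le\frac12$ on $[-1,1]$, and
\[
\chi(1+\delta)\ge\frac{\delta^2}8\,T_d(1+\delta/2)^2\ge\frac{\delta^2}{32}\big(1+\sqrt\delta\big)^{2d}>\frac m2
\]
for some $d=O(\log N)$. Submit the query $\sum_{i=1}^m\chi(\ell_i(x,y,v))$. If its minimum value exceeds $m/2$, the system has no solution. Otherwise the minimizer satisfies $\|\ell(x,Ax,v)\|_\infty\le1+\delta$. Hence each call can be served by one query of degree $O(\log N)$, and Corollary~\ref{tight} applies.
\end{proof}

\end{document}
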